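# Exact Truncated Hitting Times in Sparse Directed Graphs: A Cubic Lower Bound under SETH and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing truncated hitting times from a query node to all nodes of a graph. Sarkar, Moore and Prakash (2008) estimate these values by sampling, because their exact method needs one dynamic program per destination. First, we prove a lower bound under the Strong Exponential Time Hypothesis (SETH). On unweighted directed graphs with $n$ nodes and out-degree at most two, and for horizons $T\le n$, exact computation needs time $n^{3-o(1)}$. This holds even for a single number of $O(n)$ bits, the expected number of distinct nodes that the walk visits. More generally, $n^\beta$ bits of accuracy at horizons up to $n^\alpha$ need time $n^{1+\alpha+\beta-o(1)}$, for constants $0<\beta\le\alpha\le1$. Second, we give a randomized algorithm that finds the exact values in time $\tilde O(nmT\log D)$, on any graph with $m$ edges whose transition probabilities have common denominator $D$. Under SETH, the exponent of exact computation on the class above is therefore 3, where dynamic programming gives 4. The lower bounds concern values rather than rankings, and they do not cover constant horizons.

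## 1. Introduction

Graph search and recommendation systems often score a node by how quickly a random walk from the query reaches it. The truncated hitting time of Sarkar and Moore (2007) is such a score, with the walk stopped after $T$ steps. Sarkar, Moore and Prakash (2008) build their search algorithm around a difference between the two directions of this measure.

**Hitting times to the query:** One dynamic program gives these for all starting nodes. It uses $O(mT)$ arithmetic operations on a graph with $n$ nodes and $m$ edges.

**Hitting times from the query:** Here every destination needs its own dynamic program, for a total of $O(nmT)$ operations. Sarkar et al. avoid this cost by sampling $O(\epsilon^{-2}\log n)$ walks, which leaves an additive error of $\epsilon T$.

Thus one method is exponential in the number of correct bits, and the other computes a whole matrix to obtain one row. We ask how much better an accurate method can be. Our main test case is an unweighted directed graph of out-degree at most two, with $T\le n$. Each exact value then has $O(n)$ bits, and the dynamic programs take $O(n^4)$ bit operations.

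We prove three results.

1. Under SETH, the test case needs time $n^{3-o(1)}$, even if only the sum of the values is wanted. For constants $0<\beta\le\alpha\le1$, accuracy $2^{-n^\beta}$ at horizons $T\le n^\alpha$ needs time $n^{1+\alpha+\beta-o(1)}$.
2. On every graph whose transition probabilities have common denominator $D$, a Monte Carlo algorithm finds all exact hitting and commute times from the query in time $\tilde O(nmT\log D)$. This is $\tilde O(n^3)$ in the test case.
3. In our hard graphs, all cycles other than absorbing loops pass through one node. On such graphs the lower bound is attained for every $\alpha$ and $\beta$ in the range above.

We know of no earlier lower bound for this problem beyond the sizes of its input and output. The published algebraic tools that we know give an exponent above 3, unless the transition matrix has special structure.

Section 2 fixes notation. Section 3 proves the lower bound, and section 4 gives the algorithms. Section 5 discusses earlier work and the sources of our tools. Three proofs are deferred to the appendix.

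## 2. Background

A graph has $n\ge2$ nodes and $m$ directed edges, and every node has an outgoing edge. The transition matrix is $P$ and the query node is $s$. Running times refer to a RAM with words of logarithmic length. The notation $\tilde O$ hides factors polylogarithmic in $n$, $T$ and the bit lengths of the numbers involved.

**Binary graph:** An unweighted directed graph in which every out-degree is one or two.

**Hub:** A node is *absorbing* if its only outgoing edge is a loop. A *hub* is a node that lies on every cycle other than the loops at absorbing nodes.

### 2.1. Truncated Hitting Times

Let $\tau_v$ be the first time $t\ge0$ at which the walk is at $v$. The truncated hitting and commute times are

$$h^T(u,v)=\mathbb E_u\min(\tau_v,T)=\sum_{t=0}^{T-1}\Pr\nolimits_u(\tau_v>t),\qquad c^T(u,v)=h^T(u,v)+h^T(v,u).$$

We also use two aggregates,

$$H^T=\sum_v h^T(s,v),\qquad \mathrm{range}^T=\sum_v\Pr\nolimits_s(\tau_v\le T)=n-H^{T+1}+H^T.$$

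The second is the expected number of distinct nodes visited by time $T$. A bound on this quantity is what proves the locality theorem of Sarkar et al. (2008, Theorem 4.1). For $t\ge1$, the probability that step $t$ visits a new node is

$$\pi_t=\sum_v\Pr\nolimits_s(\tau_v=t)=\mathrm{range}^t-\mathrm{range}^{t-1}=2H^t-H^{t-1}-H^{t+1}.\tag{1}$$

Put $\Gamma(z)=(I-zP)^{-1}$ and $\Phi_{uv}(z)=\sum_t\Pr_u(\tau_v=t)z^t$. Splitting a walk at its first visit to $v$ gives $\Gamma_{uv}=\Phi_{uv}\Gamma_{vv}$. Writing $[z^t]$ for the coefficient of $z^t$, we obtain

$$h^T(u,v)=[z^{T-1}]\ \frac{1-\Gamma_{uv}(z)/\Gamma_{vv}(z)}{(1-z)^2}.\tag{2}$$

### 2.2. SETH (Impagliazzo & Paturi, 2001)

We assume SETH for randomized algorithms with bounded error. By the sparsification lemma (Impagliazzo, Paturi & Zane, 2001) it implies the following statement, which is all we use.

*For every $\delta>0$ there is a constant $\kappa\ge1$ such that satisfiability of CNF formulas with $\nu$ variables and at most $\kappa\nu$ clauses cannot be decided in time $O(2^{(1-\delta)\nu})$.*

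## 3. Lower Bound

**Theorem 3.1** *Assume SETH, and fix $0<\beta\le\alpha\le1$ and $\delta>0$. The input is a binary graph with a given hub, a node $s$ and a horizon $T\le n^\alpha$. No algorithm with success probability $2/3$ and running time $O(n^{1+\alpha+\beta-\delta})$ computes any one of the following to additive error $2^{-n^\beta}$:*

1. *$h^T(s,v)$ for all $v$;*
2. *$c^T(s,v)$ for all $v$;*
3. *the number $H^T$;*
4. *the number $\mathrm{range}^T$.*

*In particular, exact computation for $T\le n$ is impossible in time $O(n^{3-\delta})$.*

Taking $\alpha=1$ and $\beta$ small shows that the dependence of sampling on $\epsilon$ cannot be made polylogarithmic cheaply.

**Corollary 3.2** *Under SETH, for no $\delta>0$ can all $h^T(s,v)$ be estimated within $\epsilon T$, on binary graphs with $T\le n$, in time $n^{2-\delta}(\log(1/\epsilon))^{O(1)}$.*

The reduction searches for a triple $(a,b,c)$ that passes $k$ tests. The walk makes $k$ passes through the graph and performs one test in each. The graph is too small to remember the triple, so each pass guesses it afresh. Three different mechanisms force the guesses to agree: the elapsed time does so for $b$, the position of a digit in the answer does so for $c$, and the fact that a hitting time refers to a *first* visit does so for $a$.

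### 3.1. Orthogonal Triples

Let $\sigma=1+\alpha+\beta$. Take a formula with $\nu$ variables and $d\le\kappa\nu$ clauses, and put $M=2^{\nu/\sigma}$. Following Williams (2005), split the variables into three groups in the proportions $1:\alpha:\beta$, up to rounding. For each assignment to a group, form the vector in $\{0,1\}^d$ that marks the clauses it does not satisfy.

This gives lists $\mathcal A,\mathcal B,\mathcal C$ of sizes $O(M)$, $O(M^\alpha)$, $O(M^\beta)$, with $d\le3\kappa\log_2M$. Items with equal vectors remain distinct items. Call three vectors *orthogonal* if no coordinate is 1 in all three. The satisfying assignments correspond to the orthogonal triples in $\mathcal A\times\mathcal B\times\mathcal C$.

Fix an integer $k\ge8\kappa$, to be chosen in section 3.5. Hidden constants may depend on $k$. Cut the coordinates into $k$ blocks of size at most $\lceil d/k\rceil$, and write $a[r]$ for block $r$ of $a$. A *channel* is a triple $(r,p,q)$, where $p$ and $q$ are bit patterns on block $r$. The number of channels is

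$$K\le k\,4^{\lceil d/k\rceil}=O(M^{6\kappa/k}).$$

We encode $\mathcal B$ and $\mathcal C$ with the construction of Behrend (1946), whose proof is recalled in the appendix.

**Lemma 3.3** *For fixed $k\ge2$, one can construct in time $\tilde O(N^{1+1/k})$ a set of $N$ nonnegative integers, each $O(N^{1+1/k})$, in which $e_1+\dots+e_k=ke_0$ holds only if $e_0=e_1=\dots=e_k$.*

Fix injections $e:\mathcal B\to\{0,\dots,E\}$ and $f:\mathcal C\to\{0,\dots,F\}$ onto such sets, with $E=O(M^{\alpha(1+1/k)})$ and $F=O(M^{\beta(1+1/k)})$. Let $w$ and $\lambda$ be the least integers with

$$2^w\ge\max(K,\ k|\mathcal A|,\ |\mathcal B|),\qquad 2^\lambda>|\mathcal A|\,|\mathcal B|\,|\mathcal C|^{k+1}.$$

Then $2^w=O(M)$ and $\lambda=O(\log M)$. Put $y=2^{-\lambda}$ and $J=\lambda kF$.

### 3.2. Gadgets

All gadgets share one absorbing *sink*. The *weight* of a family of walks is the sum, over its members, of the probability times $z^{\text{length}}$.

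**Fan:** Given a list of at most $2^w$ nodes, take a complete binary tree of depth $w$, directed away from its root. For each listed node, one leaf has a single edge to it. The remaining leaves point to the sink. Each listed node is entered from the fan with weight $2^{-w}z^{w+1}$.

**Delay:** Given a finite set $S$ of nonnegative integers, take a directed path ending at the exit, of length $\max S$ (zero if $S$ is empty). Add a fan to the path nodes whose distance from the exit lies in $S$. The entry is the root of the fan. The weight from entry to exit is

$$2^{-w}z^{w+1}\sum_{j\in S}z^j.$$

**Attenuator:** Given $S\subseteq\{0,\dots,kF\}$, take directed paths $u_0,\dots,u_{J+1}$ and $u'_0,\dots,u'_J$. The entry is $u_0$, the exit is $u'_J$, and $u_{J+1}$ points to the sink. For $i\le J$, node $u_i$ has a second edge. It goes to $u'_i$ if $i/\lambda\in S$, and to the sink otherwise. A walk that crosses at position $i$ has length $J+1$ and probability $2^{-i-1}$. So the weight from entry to exit is

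$$\tfrac12z^{J+1}\sum_{j\in S}y^j.$$

Gadgets are placed in series by identifying the exit of one with the entry of the next.

### 3.3. The Graphs

Put

$$t_0=w+J+2,\qquad t_1=3w+J+6,\qquad W=2kE+t_1,\qquad W_r=W(2^k+2^{r-1}).$$

For each $\mu\in\{1,\dots,k\}$ we build a graph $G_\mu$. It has $\mu$ *targets* $(a,1),\dots,(a,\mu)$ for each $a\in\mathcal A$, and it consists of four parts.

1. The *prelude* starts at $s$. It is a delay for $\{k(E-e(b)):b\in\mathcal B\}$, followed by an attenuator for $\{k(F-f(c)):c\in\mathcal C\}$. Its exit is a node $o$.
2. Node $o$ is the root of a fan to the entries of all channels.
3. Channel $(r,p,q)$ is a delay for $\{W_r-t_1+e(b):b[r]=p\}$, followed by an attenuator for $\{f(c):c[r]=q\}$. It ends with a fan to all targets $(a,i)$ for which $a[r],p,q$ are orthogonal.
4. Each target has a single edge to its own *relay* node. Each relay has a single edge to $o$.

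Let $G'_\mu$ be the same graph with all relays merged into one. Both are binary graphs with hub $o$, and in both $s$ has no incoming edge.

A *pass* is a walk from $o$ to its next visit to $o$. It crosses three fans, one delay path, one attenuator and two further edges. With $\rho_0=2^{-w-1}$ and $\rho_1=2^{-3w-1}$, the prelude has weight

$$Y=\rho_0z^{t_0}\sum_{b,c}z^{k(E-e(b))}y^{k(F-f(c))}.$$

Each triple $(r,b,c)$ belongs to exactly one channel. So the passes through a given target $(a,i)$ have weight

$$X_a=\rho_1\sum_{r=1}^k\ \ \sum_{\substack{b,c:\ a[r],\,b[r],\,c[r]\\ \text{orthogonal}}}z^{W_r+e(b)}y^{f(c)}.$$

Neither expression depends on $\mu$. We will examine the walk around the time

$$t^*=t_0+\sum_{r=1}^kW_r+kE=t_0+W(k2^k+2^k-1)+kE.$$

**Lemma 3.4** *Consider a prelude with choice $b_0$, followed by $j$ passes with choices $(r_1,b_1),\dots,(r_j,b_j)$. The total length is $t^*$ if and only if $j=k$, the $r_i$ are distinct, and $b_0=b_1=\dots=b_k$.*

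*Proof.* These conditions clearly give length $t^*$. Conversely, suppose the length is $t^*$. Each pass is longer than $W2^k$, and $t^*-t_0<(k+1)W2^k$, so $j\le k$. Hence $k(E-e(b_0))+\sum_{i=1}^j e(b_i)$ lies in $[0,2kE]$ and is smaller than $W$. Subtract $t_0$, divide by $W$, and compare quotients and remainders:

$$\sum_{i=1}^j(2^k+2^{r_i-1})=k2^k+2^k-1,\qquad \sum_{i=1}^je(b_i)=ke(b_0).$$

By the first equation, the last $k$ binary digits of $\sum_i2^{r_i-1}$ are ones. A sum of $j$ powers of two has at most $j$ ones, with equality only if the powers are distinct. So $j=k$ and the $r_i$ are distinct. Lemma 3.3 now applies to the second equation. ∎

### 3.4. Counting the Triples

Put $\Lambda=\sum_aX_a$. A walk in $G_\mu$ that ends with its first visit to the relay of $(a,i)$ consists of the prelude, some passes through other targets, and a pass through $(a,i)$ without its last step. These walks have weight

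$$z^{-1}\,Y\sum_{j\ge1}(\mu\Lambda-X_a)^{j-1}X_a.$$

By Lemma 3.4, only $j=k$ contributes at time $t^*-1$. Define

$$S(\mu)=\sum_{a\in\mathcal A}[z^{t^*}]\ Y(\mu\Lambda-X_a)^{k-1}X_a.$$

The relays of $G_\mu$ therefore contribute $\mu S(\mu)$ to $\pi_{t^*-1}$.

Merging the relays maps the walk on $G_\mu$ to the walk on $G'_\mu$. Every node other than a relay thus has the same first-visit distribution in both graphs. The merged relay can be visited for the first time only in the first pass, and Lemma 3.4 excludes this at time $t^*-1$. Hence

$$\pi_{t^*-1}(G_\mu)-\pi_{t^*-1}(G'_\mu)=\mu S(\mu).\tag{3}$$

Now $S$ is a polynomial in $\mu$ of degree less than $k$. Its $k$-th finite difference vanishes, so

$$\sum_{\mu=1}^k(-1)^{k-\mu}\binom k\mu S(\mu)=(-1)^{k-1}S(0)=\sum_a[z^{t^*}]\,YX_a^k.\tag{4}$$

On the right, all $k$ passes use the same $a$. By Lemma 3.4 they also use the same $b$, and they take the $k$ blocks in one of $k!$ orders. So (4) equals

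$$k!\,\rho_0\rho_1^k\sum_{j=0}^{2kF}N_j\,2^{-\lambda j},\tag{5}$$

where $N_j$ counts the tuples $(a,b,c_0,c_1,\dots,c_k)$ such that

- $a[r],b[r],c_r[r]$ are orthogonal for each $r=1,\dots,k$, and
- $k(F-f(c_0))+f(c_1)+\dots+f(c_k)=j$.

Each $N_j$ is less than $2^\lambda$. The $N_j$ are therefore the digits, in base $2^\lambda$, of the sum in (5). For $j=kF$, Lemma 3.3 turns the second condition into $c_0=c_1=\dots=c_k$. We have proved the following.

**Lemma 3.5** *The digit $N_{kF}$ is the number of orthogonal triples in $\mathcal A\times\mathcal B\times\mathcal C$.*

### 3.5. The Reduction at a Glance

We now prove Theorem 3.1. Suppose one of the four tasks can be done in time $O(n^{\sigma-\delta})$. We may assume $\delta\le\alpha$. Choose $k$ so large that $\gamma=8\kappa/k\le\delta/6$, and put $n=\lceil M^{1+\gamma}\rceil$.

**Size and horizon:** Since $\beta\le\alpha$,

$$t^*=O(M^{\alpha(1+1/k)}\log M)=o(n^\alpha).$$

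Each graph has $O(K(2^w+t^*))=O(M^{1+7\kappa/k}\log M)=o(n)$ nodes. Pad it to $n$ nodes with isolated absorbing nodes, which do not affect $\pi_t$. All $2k$ graphs are built in time $\tilde O(n)$.

**Accuracy:** The number $\mu S(\mu)$ is an integer multiple of $\rho_0\rho_1^ky^{2kF}=2^{-\ell_0}$, where

$$\ell_0=O(M^{\beta(1+1/k)}\log M)=o(n^\beta).$$

Since $s$ has no incoming edge, $c^T(s,v)=h^T(s,v)+T$ for $v\ne s$. So each of the four tasks yields $H^T$ or $\mathrm{range}^T$ within $n2^{-n^\beta}$. Run the algorithm on $G_\mu$ and $G'_\mu$ with horizons $t^*-2$, $t^*-1$ and $t^*$. Equations (1) and (3) then give $\mu S(\mu)$ within $8n2^{-n^\beta}$. For large $n$ this is below $2^{-\ell_0-1}$, and rounding recovers the exact value.

**Time:** We need $6k$ estimates. Taking the median of a constant number of runs for each makes all of them accurate with probability at least $2/3$. Equations (4) and (5) then give the number of satisfying assignments in time $\tilde O(n)$. Since $\sigma-\delta>1$ and $\sigma\le3$, the total time is

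$$O(M^{(1+\gamma)(\sigma-\delta)})=O(M^{\sigma-\delta/2})=O(2^{(1-\delta/6)\nu}).$$

This holds for every $\kappa$, which contradicts SETH. ∎

## 4. Matching Algorithms

The auxiliary letters of section 3 are reused here with new meanings.

**Theorem 4.1** *Suppose all transition probabilities are integer multiples of $1/D$, for a given integer $D\ge2$. Consider the values $h^T(s,v)$ and $h^T(v,s)$ for all nodes $v$.*

*(a) For a prime $p\nmid D$, their residues modulo $p$ can be computed with $\tilde O(nm)$ operations in $\mathbb F_p$, with failure probability $O(n^2\log n/p)$.*

*(b) Their exact values can be computed in time $\tilde O(nmT\log D)$, with success probability at least $2/3$.*

On binary graphs with $T\le n$, part (b) solves all four tasks of Theorem 3.1 exactly in time $\tilde O(n^3)$.

By (2), we need one row, one column and the diagonal of $\Gamma$. The diagonal is the hard part. We use three standard facts over $\mathbb F_p$.

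1. Multiplication, division and modular inversion of polynomials of degree $O(n)$ take $\tilde O(n)$ operations. So does multiplying a Hankel matrix with $O(n)$ rows and columns by a vector (von zur Gathen & Gerhard, 2013).
2. A rational function $\sum_{t\ge0}s_tx^{-t-1}$ whose denominator has degree at most $r/2$ can be recovered from $s_0,\dots,s_{r-1}$ in $\tilde O(r)$ operations, by Padé approximation (ibid.).
3. The $T$-th power series coefficient of a rational function of degree $O(n)$ can be found in $\tilde O(n)$ operations (Bostan & Mori, 2021).

The *invariant factors* $g_1,\dots,g_N$ of an $N\times N$ matrix $B$ are the diagonal entries of the Smith form of $xI-B$. We order them so that $g_{i+1}\mid g_i$. Then $g_1$ is the minimal polynomial, and the gcd of the minors of order $N-j$ of $xI-B$ is $g_{j+1}\cdots g_N$.

### 4.1. Rank-One Approximation

Let $R=(xI-B)^{-1}=\sum_tB^tx^{-t-1}$. The matrix $Q=g_1R$ has polynomial entries.

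**Lemma 4.2** *Let $a,b$ be vectors such that $a^\top Rb$ has reduced denominator $g_1$. Put*

$$Z_{uv}=(Qb)_u\,(a^\top Q)_v\,(a^\top Qb)^{-1}\bmod g_1.$$

*Then the reduced denominator of $R_{uv}-Z_{uv}/g_1$ divides $g_2$.*

*Proof.* By hypothesis, $a^\top Qb$ is invertible modulo $g_1$. The Smith form gives $Q=X\,\mathrm{diag}(g_1/g_i)\,Y$ for polynomial matrices $X,Y$. Modulo $g_1/g_2$, every diagonal entry but the first vanishes, so $Q$ is a column times a row. Consequently

$$Q_{uv}\,(a^\top Qb)\equiv(Qb)_u(a^\top Q)_v\pmod{g_1/g_2}.$$

Thus $g_1/g_2$ divides $Q_{uv}-Z_{uv}$. ∎

So the two sequences $B^tb$ and $a^\top B^t$ determine each entry of $R$ up to a correction, and the first $2\deg g_2$ terms of that entry determine the correction. For a transition matrix, however, $\deg g_2$ can be of order $n$.

### 4.2. Delayed Feedback

We now make $g_2$ small without changing the low powers of $P$. Let $1\le k<n$ and $d\ge1$. Take $n\times k$ Hankel matrices $U=(\xi_{i+j})$ and $V=(\eta_{i+j})$, and let $C=\mathrm{diag}(c_1,\dots,c_k)$. Define a matrix $B$ of order $N=n+kd$ by

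$$B(w_0,w_1,\dots,w_d)=(Pw_0+Uw_d,\ \ V^\top w_0+Cw_d,\ \ w_1,\dots,w_{d-1}).$$

Here $w_0$ has $n$ coordinates and every other block has $k$. A contribution that leaves block 0 needs $d+1$ steps to return. Hence, for all nodes $u,v$,

$$(B^t)_{uv}=(P^t)_{uv}\qquad(0\le t\le d).\tag{6}$$

**Lemma 4.3** *Let $P$ be any $n\times n$ matrix over $\mathbb F_p$. Choose all $\xi_i,\eta_i,c_i$, and vectors $a,b\in\mathbb F_p^N$, independently and uniformly. With probability at least $1-2N^2/p$, the invariant factors of $B$ satisfy $\deg g_2\le n/(k+1)$, and $a^\top Rb$ has reduced denominator $g_1$.*

The proof is in the appendix. A rank $k$ leaves $O(n/k)$ unknown terms per entry, and a delay of $O(n/k)$ adds only $O(n)$ dimensions. We can therefore double the number of known terms at a cost that does not grow.

### 4.3. The Algorithm at a Glance

We prove Theorem 4.1. Work modulo $p$, and call the pairs $(s,v)$, $(v,s)$ and $(v,v)$ *wanted*. We maintain $(P^t)_{uv}$ for all wanted pairs and all $t<r$. Direct multiplication gives this for $r=4$ in $O(nm)$ operations. While $r<2n$, perform the following round.

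1. Draw $B,a,b$ with $k=\lceil2n/r\rceil$ and $d=2r$. Then $k<n$ and $N\le9n$. If the conclusion of Lemma 4.3 holds, then $\deg g_2<r/2$.
2. Compute $B^tb$ and $a^\top B^t$ for $t<2N$. Recover $a^\top Rb$, and hence $g_1$, by Padé approximation. Obtain $Qb$ and $a^\top Q$ by multiplying the truncated series $Rb$ and $a^\top R$ by $g_1$ and keeping the polynomial parts.
3. For each wanted pair, compute $Z_{uv}$. By (6) we know the first $r$ terms of $R_{uv}-Z_{uv}/g_1$. By Lemma 4.2, Padé approximation recovers this function, and with it $R_{uv}$.
4. Expand each $R_{uv}$ to $2r$ terms. By (6) these are the entries $(P^t)_{uv}$ for $t<2r$. Double $r$.

A product of $B$ or $B^\top$ with a vector costs $O(m)+\tilde O(n)$ operations, and each wanted pair costs $\tilde O(n)$. So a round costs $\tilde O(nm)$. There are at most $\log_2n$ rounds, and each fails with probability at most $162n^2/p$.

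At the end we have at least $2n$ terms for each wanted pair. A last Padé approximation gives that entry of $(xI-P)^{-1}$, and so of $\Gamma$. Each hitting time is now a coefficient of a rational function of degree $O(n)$, by (2). This proves (a).

For (b), note that $\Gamma_{vv}(0)=1$. So (2) expresses $h^T(u,v)$ as an integer polynomial of degree less than $T$ in the entries of $P$. Thus $D^{T-1}h^T(u,v)$ is a nonnegative integer below $2^L$, where $L=\lceil\log_2(TD^T)\rceil$.

Let $p_0$ be a sufficiently large constant times $n^2L\log(2nL)$. The interval $(p_0,2p_0]$ contains at least $2L$ primes, and at most $L$ of them divide $D$. A sieve finds $L$ usable primes in time $\tilde O(n^2L)$. Run (a) for each of them. The total failure probability is at most $1/3$. Fast modular reduction and Chinese remaindering cost $\tilde O(L)$ per input or output number. The total time is $\tilde O(nmL)$, as claimed. ∎

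### 4.4. Graphs with a Hub

On the graphs of Theorem 3.1, the lower bound is attained for every $\alpha$ and $\beta$ that it covers. The proof is in the appendix.

**Proposition 4.4** *On a binary graph with a given hub, all four tasks of Theorem 3.1 can be done deterministically to additive error $2^{-\ell}$, for $\ell\ge1$, in time $\tilde O(nT\ell)$.*

## 5. Related Work

Sarkar and Moore (2007) introduced truncated hitting times together with a pruning algorithm. Sarkar et al. (2008) added sampling, and the $O(nmT)$ exact method is described in their section 2.2. Lang and Henderson (2013) propose another approximation for large graphs, and Haris et al. (2025) estimate ordinary hitting times locally. Cohen et al. (2017) compute personalized PageRank on directed graphs with an almost linear number of arithmetic operations, with polylogarithmic dependence on the accuracy and the restart probability. Corollary 3.2 shows that, under SETH, truncated hitting times from a node admit no running time of this form.

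Our reduction starts from the translation of satisfiability into orthogonality by Williams (2005). Behrend sets were used to enforce agreement between guesses by Abboud, Lewi and Williams (2014), and under SETH by Abboud et al. (2019). Storing a choice in the length of a walk appears in Potechin and Shallit (2020). Interpolation, and reading counts from the digits of one number, are classical in counting reductions (Valiant, 1979). What we add is the use of the first-visit condition as a third mechanism, so that time, precision and destination each contribute a factor. Alman and Vassilevska Williams (2026) refute the 3SUM and APSP hypotheses, and note that satisfiability and orthogonal vectors are unaffected.

The algorithm builds on the Krylov method of Wiedemann (1986). Sankowski and Węgrzycki (2019) and Karczmarz and Sankowski (2023) read entries of all powers from the Frobenius form of a matrix with a single invariant factor. Together with Eberly (2000), their results give the operation count of Theorem 4.1(a) for such matrices. Karczmarz and Sankowski arrange that condition by drawing random edge weights, which preserves distances but changes hitting times.

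For arbitrary matrices, the dense Frobenius form (Giesbrecht, 1995; Storjohann, 2001) leads to time $n^{\omega+1+o(1)}$ in our test case, where $\omega$ is the exponent of matrix multiplication. Even the bound $\omega\le9/4$ announced over $\mathbb C$ (OpenAI, 2026) would give only the exponent $3.25$. Removing invariant factors by a structured low-rank perturbation is due to Villard (2000), whose sparse Frobenius algorithm takes $\tilde O(n^{2.5})$ operations. Making a matrix cyclic by feedback is classical in control theory (Brasch & Pearson, 1970). We combine these ideas with a delay and with doubling.

## 6. Conclusion

On directed graphs of out-degree at most two with $T\le n$, the exact method of Sarkar et al. can be improved from quartic to nearly cubic time. Under SETH, no further polynomial improvement is possible. The obstacle is not the size of the output, since the expected range of the walk is equally hard.

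Several cases remain open. For general binary graphs and $T=n^\alpha$ with $\alpha<1$, our bounds on exact computation are $(nT^2)^{1-o(1)}$ and $\tilde O(n^2T)$, which do not meet. We prove no lower bound for undirected graphs, or for an algorithm that returns only the nearest neighbors. The algorithm of section 4.3 uses modular arithmetic, and we make no claim about a floating-point version.

## Appendix

**Proof of Lemma 3.3:** Put $g=2k+2$ and $R=\lceil(gN)^{1/(2k)}\rceil$. The squared norm takes at most $gR^2$ values on $\{0,\dots,R-1\}^g$. So at least $R^{2k}/g\ge N$ of these vectors lie on one sphere, and enumeration finds them. Read them as integers in base $kR$. They are below $(kR)^g=O(N^{1+1/k})$. Adding $k$ of them produces no carry. Hence $e_1+\dots+e_k=ke_0$ says that one point of the sphere is the average of $k$ points of the sphere. Strict convexity forces all the points to coincide. ∎

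**Proof of Lemma 4.3:** Let $f_1,\dots,f_n$ be the invariant factors of $P$, and let $\chi_P$ be their product. Since $f_{k+1}$ divides each of $f_1,\dots,f_{k+1}$, we have $\deg f_{k+1}\le n/(k+1)$. We first treat $\theta=(\xi,\eta,c)$ as indeterminates and show that $g_2\mid f_{k+1}$ over the field $\mathbb F_p(\theta)$.

*Step 1: factoring the characteristic polynomial.* Taking the Schur complement of $xI-P$ gives

$$\chi:=\det(xI-B)=\chi_P\cdot\det\big(x^dI-C-V^\top(xI-P)^{-1}U\big).$$

In $\mathbb F_p[x,\theta]$ write $\chi=\phi\psi$, where $\psi$ collects the irreducible factors that involve some $c_i$. Since $\chi$ has degree at most one in each $c_i$, every irreducible factor of $\psi$ occurs only once in $\chi$. The factor $\phi$ involves no $c_i$, so it divides the coefficient of $c_1\cdots c_k$, which is $\pm\chi_P$. In particular $\phi\in\mathbb F_p[x]$.

*Step 2: bounding $\phi$.* Because $\phi\in\mathbb F_p[x]$, it divides the part of $\chi$ of degree $k$ in $\xi$. By the Cauchy–Binet formula and Jacobi's identity for minors of an inverse, this part is

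$$\pm\chi_P\det\big(V^\top(xI-P)^{-1}U\big)=\sum_{|S|=|S'|=k}\pm\det V_S\,\det U_{S'}\ \mu_{S,S'}(x).$$

Here $V_S$ and $U_{S'}$ are row submatrices, and the $\mu_{S,S'}$ are all the minors of order $n-k$ of $xI-P$.

Use the lexicographic order that favors high indices. For $S'=\{j_1<\dots<j_k\}$, the leading monomial of $\det U_{S'}$ is $\xi_{j_1+1}\cdots\xi_{j_k+k}$. Indeed, the highest variable occurs only in the lower right corner, and induction applies. This monomial determines $S'$, and the same holds for $V$. So the products $\det V_S\det U_{S'}$ are linearly independent over $\mathbb F_p$. It follows that $\phi$ divides every $\mu_{S,S'}$, and therefore

$$\chi\ \big|\ \psi\,f_{k+1}f_{k+2}\cdots f_n.\tag{7}$$

*Step 3: bounding $g_1$ and $g_2$.* The first $n$ rows of $xI-B$ are $[\,xI-P,\ 0,\dots,0,\ -U\,]$. A minor of order $N-1$ contains at least $n-1$ of these rows. Expand it along $n-1$ of them. Each nonzero minor from those rows uses at least $n-1-k$ columns of $xI-P$, and we expand again along $n-1-k$ such columns. This writes the original minor as a polynomial combination of minors of order $n-k-1$ of $xI-P$. So it is divisible by $f_{k+2}\cdots f_n$, an empty product if $k=n-1$.

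The gcd of the minors of order $N-1$ is $\chi/g_1$. Hence $g_1f_{k+2}\cdots f_n$ divides $\chi$, and (7) gives $g_1\mid\psi f_{k+1}$.

Since $\chi$ is monic in $x$, Gauss's lemma shows that its distinct irreducible factors remain distinct and irreducible in $\mathbb F_p(\theta)[x]$. As $g_2^2\mid\chi$, Step 1 shows that $g_2$ is coprime to $\psi$. Together with $g_2\mid g_1$, this gives $g_2\mid f_{k+1}$.

*Step 4: substituting random values.* Let $\nu_1,\nu_2$ be the degrees of $g_1,g_2$ over $\mathbb F_p(\theta)$. The gcd of the minors of order $N-j$ is a monic factor of $\chi$. So it lies in $\mathbb F_p[\theta][x]$, and it divides those minors in that ring. After any substitution for $\theta$, it keeps its degree and still divides the minors. The invariant factors $\bar g_i$ of the substituted matrix therefore satisfy

$$\deg\bar g_1\le\nu_1,\qquad\deg\bar g_1+\deg\bar g_2\le\nu_1+\nu_2.\tag{8}$$

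Over $\mathbb F_p(\theta)$, the companion block of $g_1$ in the Frobenius form provides vectors $a,b$ for which the sequence $a^\top B^tb$ has minimal polynomial $g_1$. So the Hankel determinant

$$\det\big(a^\top B^{i+j}b\big)_{0\le i,j<\nu_1}$$

is a nonzero polynomial in $(\theta,a,b)$. Its degree is at most $2N^2$. By the Schwartz–Zippel lemma, it stays nonzero under random substitution with probability at least $1-2N^2/p$.

In that event, the minimal polynomial of the substituted sequence has degree at least $\nu_1$. This polynomial is the reduced denominator of $a^\top Rb$, and it divides $\bar g_1$. By (8) it equals $\bar g_1$, and $\deg\bar g_2\le\nu_2\le n/(k+1)$. ∎

**Proof of Proposition 4.4:** Let $o$ be the hub. We compute series modulo $z^{T+1}$ with $b$ fractional bits, and measure errors in the $\ell_1$ norm of the coefficients.

Forward propagation from $s$ and from $o$ gives all $\Gamma_{sv}$ and $\Gamma_{ov}$. Backward propagation gives all $\Phi_{vo}$ and $h^T(v,s)$. This takes $O(nT)$ operations. Stochastic matrices do not amplify $\ell_1$ errors in the forward direction or maximum errors in the backward direction. So each result has error at most $(nT)^{O(1)}2^{-b}$.

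The series $\Gamma_{oo}$ is now known, and $\Gamma_{vv}=1/(1-z)$ for absorbing $v$. A walk from any other node $v$ must visit $o$ before it returns, so $\Gamma_{vv}=1+\Phi_{vo}\Gamma_{ov}$.

We invert $\Gamma_{vv}$ by Newton's iteration $X\leftarrow X(2-\Gamma_{vv}X)$, doubling the number of terms each time. The truncated series $\Gamma_{vv}$ has norm at most $T+1$. Its inverse is one minus the generating function of the first return time, so each exact iterate has norm at most 2. As long as the errors are below 1, each of the $O(\log(T+1))$ iterations multiplies them by $O(T)$ and adds a rounding error of $O(T2^{-b})$.

Hence $b=\ell+O(\log^2(nT))$ suffices to obtain all $h^T(s,v)$ and $h^{T+1}(s,v)$ from (2), and all $h^T(v,s)$, within $2^{-\ell}/(2n)$. This gives all four outputs. With fast multiplication, each node costs $\tilde O(Tb)$ time. ∎

## References

Abboud, A., Bringmann, K., Hermelin, D., & Shabtay, D. (2019). SETH-based lower bounds for Subset Sum and bicriteria path. *SODA*.

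Abboud, A., Lewi, K., & Williams, R. (2014). Losing weight by gaining edges. *ESA*.

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS, 32*.

Bostan, A., & Mori, R. (2021). A simple and fast algorithm for computing the N-th term of a linearly recurrent sequence. *SOSA*.

Brasch, F. M., & Pearson, J. B. (1970). Pole placement using dynamic compensators. *IEEE Trans. Automatic Control, 15*.

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A., Sidford, A., & Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

Eberly, W. (2000). Black box Frobenius decompositions over small fields. *ISSAC*.

von zur Gathen, J., & Gerhard, J. (2013). *Modern computer algebra* (3rd ed.). Cambridge University Press.

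Giesbrecht, M. (1995). Nearly optimal algorithms for canonical matrix forms. *SIAM J. Computing, 24*.

Haris, T., Spaeh, F., Dragazis, S., & Tsourakakis, C. (2025). Estimating hitting times locally at scale. arXiv:2511.04343.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *JCSS, 62*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS, 63*.

Karczmarz, A., & Sankowski, P. (2023). Sensitivity and dynamic distance oracles via generic matrices and Frobenius form. *FOCS*. arXiv:2308.08870.

Lang, J., & Henderson, J. (2013). Efficient computation of mean truncated hitting times on very large graphs. arXiv:1304.4371.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Potechin, A., & Shallit, J. (2020). Lengths of words accepted by nondeterministic finite automata. *Information Processing Letters, 162*.

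Sankowski, P., & Węgrzycki, K. (2019). Improved distance queries and cycle counting by Frobenius normal form. *Theory of Computing Systems, 63*.

Sarkar, P., & Moore, A. W. (2007). A tractable approach to finding closest truncated-commute-time neighbors in large graphs. *UAI*.

Sarkar, P., Moore, A. W., & Prakash, A. (2008). Fast incremental proximity search in large graphs. *ICML*.

Storjohann, A. (2001). Deterministic computation of the Frobenius form. *FOCS*.

Valiant, L. G. (1979). The complexity of enumeration and reliability problems. *SIAM J. Computing, 8*.

Villard, G. (2000). Computing the Frobenius normal form of a sparse matrix. *CASC*.

Wiedemann, D. (1986). Solving sparse linear equations over finite fields. *IEEE Trans. Information Theory, 32*.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science, 348*.
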